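\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}

\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\def\proof{\noindent\hspace{2em}{\it Proof: }}
\newcommand{\Cnc}{C^{\mbox{\tiny non-causal}}}
\newcommand{\Cc}{C^{\mbox{\tiny causal}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{The Largest Advantage of Non-Causal over Causal\\ Side Information on a Single User Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jafar showed that non-causal knowledge of transmitter side information $S_T$ improves on causal knowledge by at most $H(S_T|S_R)$, where $S_R$ is the receiver side information. For single user discrete memoryless channels and every finite distribution of $(S_T,S_R)$, we identify the best possible bound as a finite dimensional maximization. It is strictly below $H(S_T|S_R)$ whenever that entropy is positive, and for one fair bit with no receiver side information it equals $\log_2(5/4)$ bits. It never exceeds $\ln(1+H(S_T|S_R))+1-\gamma$ nats, where $\gamma$ is Euler's constant, and no bound in terms of $H(S_T|S_R)$ can improve on this by more than a term that vanishes as the entropy grows. When $S_R$ is absent or is a function of $S_T$, we give an explicit formula for the largest advantage. Its error is bounded by a universal constant and vanishes as the min-entropy of $S_T$ given each value of $S_R$ grows. For $k$-ary side information the largest advantage is $\ln\ln k-\gamma+o(1)$. For side information made of $d$ independent copies of any pair with $H(S_T|S_R)>0$, it is $\ln(dH(S_T|S_R))-\gamma+o(1)$.
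\end{abstract}

\section{Introduction}
A transmitter that observes the state of a channel may learn it one symbol at a time, or may know the whole sequence in advance. Shannon \cite{Shannon} found the capacity in the first case. The second case arose in work on defective memories \cite{KT,HE} and was solved by Gel'fand and Pinsker \cite{GP}. Both formulas extend to correlated side information $S_T$ and $S_R$ at the transmitter and the receiver \cite{CS,CC}. They have been compared closely for additive Gaussian interference, where lattice strategies bring the causal rate within a shaping loss of the dirty paper capacity \cite{Costa,ESZ}. A comparison that covers every channel is due to Jafar \cite{Jafar}. He proved that the two capacities agree when $S_T$ is a function of $S_R$, and deduced by a genie argument that
\begin{equation}\label{eq:jafar}
\Cnc-\Cc\leq H(S_T|S_R).
\end{equation}
The equality for receivers that know the state has recently been extended to bipartite networks \cite{LNW}.

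A second bound comes from the study of channel simulation \cite{Harsha,BG,LE}. Li and El Gamal \cite[Sec.~V]{LE} used their strong functional representation lemma to turn a Gel'fand--Pinsker auxiliary variable $U$ into a Shannon strategy, at a loss of at most $\log_2(I+1)+4$ bits, where $I=I(U;S_T)$ in bits. After a series of improvements \cite{LA,LiLayered,Hill}, Li \cite{Li} showed that the optimal loss term in that lemma is $\ln I+1-\gamma+o(1)$ in nats. Together these results bound the left side of (\ref{eq:jafar}) by $\ln H(S_T)+1-\gamma+o(1)$ for large $H(S_T)$. To our knowledge, this and (\ref{eq:jafar}) are the best available bounds in terms of the side information.

These results do not tell us how large the advantage really can be. A lower bound for functional representation concerns one way of building causal codes, and is not by itself a converse for causal capacity. Moreover, the examples that establish Li's constant let the source entropy tend to infinity while $I$ stays bounded, whereas in (\ref{eq:jafar}) the side information distribution is given. We therefore fix that distribution, let $\Gamma$ be the supremum of $\Cnc-\Cc$ over all channels, and ask the following questions.

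\begin{enumerate}
\item {\it Best possible bound:} What is $\Gamma$? Theorem \ref{th:exact} expresses it as a finite dimensional maximum, for every joint distribution. It follows that $0<\Gamma<H(S_T|S_R)$ unless $S_T$ is a function of $S_R$ (Theorem \ref{th:strict}).
\item {\it One bit of side information:} What is advance knowledge of a binary state worth? Without receiver side information, Theorem \ref{th:binary} gives a closed form. For a fair bit the answer is $\log_2(5/4)\approx0.322$ bits.
\item {\it Role of the distribution:} Which feature of the side information determines $\Gamma$? When $S_R$ is absent or is a function of $S_T$, it is the largest differential entropy of a positive random variable bounded by one plus the conditional self-information of $S_T$. This is accurate to a universal constant, and we identify the limiting constant as $-\gamma$ (Theorem \ref{th:spectrum}). The resulting upper bound can be smaller than both earlier bounds by an arbitrarily large factor.
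\item {\it Extremal side information:} How large can $\Gamma$ be for a given entropy or alphabet size? We prove $\Gamma\leq\ln(1+H(S_T|S_R))+1-\gamma$ (Theorem \ref{th:log}). Theorem \ref{th:extremal} shows that this is asymptotically attained, and gives the asymptotics, including the constant term, for large alphabets and for vector states.
\end{enumerate}
Our upper bounds build on \cite{LE,Li}, as indicated where they are proved. The main new ingredients are the channels in the converse of Theorem \ref{th:exact} and the random construction of Lemma \ref{lem:lower}, which works inside a prescribed side information distribution. Throughout, there is a single user, all alphabets are finite, and the side information is i.i.d.\ over time.

\section{Background and Channel Model}
We use the model of \cite{Jafar} and abbreviate $S=S_T$, $V=S_R$. The pairs $(S_i,V_i)$ are i.i.d.\ with distribution $P$, and symbols of probability zero are removed from both alphabets. After averaging over any part of the state that neither terminal sees, the channel is a memoryless kernel $W(y|x,s,v)$. The input at time $i$ depends on the message and on $S^i$ in the causal case, and on the message and $S^n$ in the non-causal case. The receiver observes $(Y^n,V^n)$. The capacities are \cite{Shannon,GP,CS,CC}
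\begin{eqnarray}
\Cc&=&\max_{P_T}\ I(T;Y|V),\label{eq:Cc}\\
\Cnc&=&\max_{Q(u|s),\,x(u,s)}\ I(U;Y|V)-I(U;S|V).\label{eq:Cnc}
\end{eqnarray}
In (\ref{eq:Cc}), $T$ is a random map from $\cS$ to the input alphabet, independent of $(S,V)$, and $X=T(S)$. In (\ref{eq:Cnc}), $U$ takes values in a finite set $\cU$, $U-S-V$ is a Markov chain, and $X=x(U,S)$. By the Markov property the objective equals the more familiar $I(U;Y,V)-I(U;S)$. Our subject is
\[
\Gamma(P)=\sup_W\left(\Cnc-\Cc\right),
\]
where $W$ ranges over channels with arbitrary finite input and output alphabets. By definition, $\Gamma(P)$ is the smallest function of $P$ that can stand on the right side of (\ref{eq:jafar}).

Information is measured in nats. We write $h$ for differential entropy, $h_2$ for binary entropy, and $Q(u|v)=\sum_sP(s|v)Q(u|s)$. An exponential random variable $\xi$ has mean one, so that $\E\ln\xi=-\gamma$, where $\gamma\approx0.5772$.

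\section{Relating the Capacity Advantage to Functional Representation}
A {\it representation} of a kernel $Q(u|s)$ is a random map $F:\cS\to\cU$, independent of $(S,V)$, such that $F(s)\sim Q(\cdot|s)$ for every $s$. With $U=F(S)$, define
\begin{equation}\label{eq:Psi}
H^*(Q)=\min_F H(U|F,V),\qquad \Psi(Q)=H^*(Q)-I(U;S|V)=\min_F I(F;S|U,V).
\end{equation}
The last equality holds because $H(U|F,V)=I(U,F;S|V)$. For constant $V$, $\Psi$ is the excess functional information of Li and El Gamal \cite{LE}.

The quantity $H^*(Q)$ is the value of a feasible linear program. We minimize $\sum_f\lambda_fH(f(S)|V)$ over probability vectors $\lambda$ satisfying $\sum_f\lambda_f\one\{f(s)=u\}=Q(u|s)$. Hence $H^*$ is convex and continuous in $Q$, and duality gives
\begin{equation}\label{eq:dual}
H^*(Q)=\max_{c:\,\cS\times\cU\to\mathbb{R}}\left[\E\, c(S,U)-\Phi(c)\right],\qquad
\Phi(c)=\max_{f:\,\cS\to\cU}\left[\E\, c(S,f(S))-H(f(S)|V)\right].
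\end{equation}

\begin{theorem}\label{th:exact}\emph{(The best possible bound)}
For every distribution $P$ of $(S,V)$,
\[
\Gamma(P)=\max_Q\Psi(Q).
\]
The maximum over all finite kernels $Q$ is attained with $|\cU|\leq|\cS|$.
\end{theorem}

\proof [Achievability] This direction is the argument of \cite[Sec.~V]{LE}, conditioned on $V$. Let $Q$ and $x(u,s)$ attain (\ref{eq:Cnc}), and let $F$ attain $H^*(Q)$. The strategy $T(s)=x(F(s),s)$ reproduces the joint distribution of $(U,S,V,Y)$, and $F-T-(Y,V)$ is a Markov chain. Therefore
\begin{eqnarray*}
\Cc&\geq& I(F;Y|V)\ =\ I(F,U;Y|V)-I(U;Y|F,V)\\
&\geq& I(U;Y|V)-H^*(Q)\ =\ \Cnc-\Psi(Q).
\end{eqnarray*}

[Converse] Given $Q$, we construct channels whose gap is at least $\Psi(Q)-o(1)$. By continuity we may assume that all entries of $Q$ are positive. Let $c$ attain the first maximum in (\ref{eq:dual}), and set
\[
b(s,u)=-\sum_vP(v|s)\ln Q(u|v),\qquad \nu(s,u)=c(s,u)-b(s,u).
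\]
Adding a constant to $c$ preserves its optimality, so we may assume $\nu\geq0$. Take an integer $M$ with $\ln M>2\max\nu$. The channel input is a pair $(u,a)\in\cU\times\{1,\ldots,M\}$ and the output is $(u,A')$. In state $s$, the symbol $A'$ equals $a$ with probability $\nu(s,u)/\ln M$, and is an erasure otherwise. (A related use of rare events and large alphabets removes an input constraint in \cite{HLL}.)

In (\ref{eq:Cnc}), use the pair $(U,A)$ as both the auxiliary variable and the input, with $U$ drawn from $Q$ and $A$ uniform and independent of everything else. Since $H(U|V)=\E\,b(S,U)$ and $I(A;A'|U,V)=\E\,\nu(S,U)$,
\begin{equation}\label{eq:nclow}
\Cnc\geq\E\,c(S,U)-I(U;S|V).
\end{equation}
Now let $T$ be any random strategy, and let $\tilde U$ be the first component of $T(S)$. The chain $\tilde U-S-V$ is Markov, so the cross entropy bound with $Q(u|v)$ gives $H(\tilde U|V)\leq\E\,b(S,\tilde U)$. Also $H(A')\leq\E\,\nu(S,\tilde U)+\delta_M$, where $\delta_M=h_2(\max\nu/\ln M)$. Thus
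\begin{eqnarray*}
I(T;Y|V)&\leq&H(\tilde U|V)-H(\tilde U|T,V)+H(A')\\
&\leq&\E\,c(S,\tilde U)-H(\tilde U|T,V)+\delta_M\ \leq\ \Phi(c)+\delta_M,
\end{eqnarray*}
where the last step applies the definition of $\Phi$ to each value of $T$. By (\ref{eq:dual}) and (\ref{eq:nclow}), the gap is at least $\Psi(Q)-\delta_M$, and $\delta_M\to0$ as $M\to\infty$.

[Cardinality] Fix $Q$ and delete its unused output symbols. The vectors $a\geq0$ for which $a_uQ(u|s)$ is a kernel form a polytope with $|\cS|$ equality constraints, which contains the all-ones vector. On this polytope $I(U;S|V)$ is linear and $H^*$ is convex. So $\Psi$ is maximized at a vertex, where at most $|\cS|$ coordinates are nonzero. Compactness and continuity now show that the maximum is attained.\hfill\QED

\medskip
As a first consequence, Jafar's condition for equality of the two capacities cannot be weakened, and the bound (\ref{eq:jafar}) can be improved for every distribution that violates it.

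\begin{theorem}\label{th:strict}
If $H(S|V)>0$, then $0<\Gamma(P)<H(S|V)$.
\end{theorem}

\proof Choose $v,s_0$ with $0<P(s_0|v)<1$, and let $U$ be $\one\{S=s_0\}$ flipped with probability $1/4$. Suppose that $\Psi=0$ for this kernel. By (\ref{eq:Psi}), some representation has $P_{S|f,u,v}=P_{S|u,v}$ whenever $(f,u,v)$ has positive probability. The left side is $P_{S|v}$ conditioned on the set $f^{-1}(u)$, and the right side has the same support as $P_{S|v}$. Hence $P_{S|u,v}=P_{S|v}$, which is false. So $\Gamma(P)>0$.

Next let $Q$ attain $\Gamma(P)$, and note that $H^*(Q)\leq H(S|V)$. If $\Gamma(P)\geq H(S|V)$, then $I(U;S|V)=0$, so $Q(\cdot|s)$ is constant on the support of each $P_{S|v}$. Generate all the values $F(s)$ as quantiles of a single uniform variable. This gives $H(U|F,V)=0$ and hence $\Gamma(P)=0$, a contradiction.\hfill\QED

\subsection{Example: One Bit of Side Information}
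\begin{theorem}\label{th:binary}
Let $S$ be Bernoulli with parameter $p\in(0,1)$, and let $V$ be constant. Put $H=h_2(p)$, $\alpha=e^{-H/(1-p)}$, $\beta=e^{H/p}$ and $\theta=(1-\alpha)/(\beta-\alpha)$. Then
\[
\Gamma=p\ln\frac{p}{\theta}+(1-p)\ln\frac{1-p}{1-\theta}.
\]
In particular, $\Gamma=\ln(5/4)$ for $p=1/2$, and $\Gamma/H\to1$ as $p\to0$.
\end{theorem}

\proof By Theorem \ref{th:exact} we may take $\cU=\{0,1\}$. Write $q_s=Q(1|s)$. Since $H(f(S))=H\cdot\one\{f(0)\neq f(1)\}$, a maximal coupling is optimal and $H^*(Q)=H|q_1-q_0|$. Relabeling $U$ if necessary, we obtain
\[
\Gamma=\max_{q_0,q_1}\left[(q_1-q_0)H-I(U;S)\right].
\]
Let $D$ denote binary relative entropy. We have $I(U;S)=\min_\mu\E\,D(q_S\|\mu)$, and $\max_q[zq-D(q\|\mu)]=\ln(1-\mu+\mu e^z)$ for real $z$. Hence
\[
\Gamma=\max_{0\leq\mu\leq1}\left[p\ln y_1+(1-p)\ln y_0\right],\qquad y_1=1-\mu+\mu\beta,\quad y_0=1-\mu+\mu\alpha.
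\]
The objective is concave in $\mu$ and vanishes at $\mu=0$ and $\mu=1$. We may therefore maximize over all real $\mu$ for which $y_0,y_1>0$. These pairs are exactly the positive solutions of $\theta y_1+(1-\theta)y_0=1$, and the maximum is at $y_1=p/\theta$, $y_0=(1-p)/(1-\theta)$.

For $p=1/2$ we get $\alpha=1/4$, $\beta=4$ and $\theta=1/5$. In general $\beta\geq1/p$ and $1-\alpha\leq H/(1-p)$, so $\theta\leq pH/(1-p)^2$. This gives $H\geq\Gamma\geq p\ln((1-p)^2/H)-p$. Both ends are asymptotic to $p\ln(1/p)$ as $p\to0$.\hfill\QED

\section{A Logarithmic Bound on the Advantage}
Theorem \ref{th:binary} shows that (\ref{eq:jafar}) can be accurate when the entropy is small. For large entropy we use the exponential representation of \cite{LE},
\[
F(s)=\arg\min_u\frac{Z_u}{Q(u|s)},
\]
where the $Z_u$ are independent exponential variables. It does not involve the distribution of $S$, so one representation serves every value of $V$. This property is also what allows decoder side information in \cite{LA}. For each fixed $v$, the next lemma follows from Li \cite[Theorem 8]{Li}. We include a short proof.

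\begin{lemma}\label{lem:race}
Let $F$ be the exponential representation of $Q$, and let $\tau=\xi\,Q(U|S)/Q(U|V)$, where $\xi$ is exponential and independent of $(S,U,V)$. Given $V=v$, the density of $\tau$ is less than one on $(0,\infty)$, and
\[
H(U|F,V=v)\leq h(\tau|V=v)=I(U;S|V=v)+h(\ln\tau|V=v)-\gamma.
\]
\end{lemma}

\proof Condition on $V=v$ throughout. Given $S=s$, the minimum of $Z_u/Q(u|s)$ is exponential and is independent of the minimizer, which has distribution $Q(\cdot|s)$. So we may take $\xi=Z_U/Q(U|S)$ and $\tau=Z_U/Q(U|v)$. Put $R=Q(U|v)/Q(U|S)$. The density of $\tau$ is $\varphi(t)=\E[Re^{-tR}]<\E R\leq1$.

For each $u$ with $Q(u|v)>0$, let $q_u=\varphi(Z_u/Q(u|v))$. Then $\E q_u\leq\int_0^\infty\varphi(z/Q(u|v))\,dz=Q(u|v)$. The cross entropy bound and Jensen's inequality give
\[
H(U|F)=H(U|Z)\leq\E[-\ln q_U]+\E\ln\sum_uq_u\leq h(\tau).
\]
Finally, $h(\tau)=h(\ln\tau)+\E\ln\tau$ and $\E\ln\tau=I(U;S)-\gamma$.\hfill\QED

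\medskip
Write $L=\ln\tau$. We record three facts for later use:
\begin{equation}\label{eq:L}
\Psi(Q)\leq h(L|V)-\gamma,\qquad \Pr(L<-x\,|\,V)\leq e^{-x},\qquad L\leq\ln\frac{1}{P(S|V)}+\ln\xi.
\end{equation}
The first two follow from the lemma, and the third from $Q(U|V)\geq P(S|V)Q(U|S)$.

\begin{theorem}\label{th:log}
For every channel and every distribution of $(S_T,S_R)$,
\[
\Cnc-\Cc\leq\ln\left(1+H(S_T|S_R)\right)+1-\gamma.
\]
\end{theorem}

\proof Fix $Q$ and $v$. Let $\eta=h(\tau|V=v)>0$, $I_v=I(U;S|V=v)$ and $H_v=H(U|F,V=v)$. As in \cite[Theorem 3]{Li}, compare the density of $\tau$ with the probability density $\min\{1,((1+\eta)t)^{-1-1/\eta}\}$. This gives
\[
\eta\leq\Big(1+\frac1\eta\Big)\E\left[\big(\ln((1+\eta)\tau)\big)^+\,\Big|\,V=v\right]
\leq\Big(1+\frac1\eta\Big)\Big(I_v-\gamma+\ln(1+\eta)+\frac1{1+\eta}\Big).
\]
The second step holds because $\tau$ has density at most one, so the negative part of $\ln((1+\eta)\tau)$ has mean at most $1/(1+\eta)$. Rearranging, $\eta-\ln(1+\eta)\leq I_v+1-\gamma$. The left side increases with $\eta$, and $H_v\leq\eta$ by Lemma \ref{lem:race}. Also $H_v\leq H(S|V=v)$, since $U=F(S)$. Hence
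\[
H_v-I_v\leq\ln(1+H_v)+1-\gamma\leq\ln(1+H(S|V=v))+1-\gamma.
\]
Average over $v$, and apply Jensen's inequality and Theorem \ref{th:exact}.\hfill\QED

\section{The Advantage for a Given Side Information Distribution}
We now look for an explicit formula for $\Gamma(P)$. First let $V$ be constant, let $S$ have distribution $p$, and put $J=1+\ln(1/p(S))$. Let $G$ be the least concave majorant on $[0,\infty)$ of the distribution function of $J$. It is piecewise linear, with vertices $0=x_0<x_1<\cdots<x_m=\max J$ at which it agrees with that distribution function. Its left derivative $g$ is a non-increasing probability density on $(0,\infty)$. With $w_i=\Pr(x_{i-1}<J\leq x_i)$, define
\[
\Lambda(p)=\sum_{i=1}^mw_i\ln\frac{x_i-x_{i-1}}{w_i}=\E[-\ln g(J)],\qquad
\kappa(p)=\max_x g(x)=\max_{x>0}\frac{\Pr(J\leq x)}{x}.
\]
Note that $\kappa(p)\leq1/(1+H_\infty(p))\leq1$, where $H_\infty(p)=-\ln\max_sp(s)$ is the min-entropy. Equivalently,
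\begin{equation}\label{eq:maxent}
\Lambda(p)=\max\{h(\Theta):\ 0<\Theta\leq J\},
\end{equation}
where $\Theta$ is jointly distributed with $S$. Indeed, every such $\Theta$ has $h(\Theta)\leq\E[-\ln g(\Theta)]\leq\E[-\ln g(J)]$. Equality holds when $\Theta$ has density $g$, and such a variable can be coupled below $J$ because $G$ lies above the distribution function of $J$.

For a general pair $(S,V)$, put $J=1+\ln(1/P(S|V))$, and let $\Lambda(P)$ and $\kappa(P)$ be the averages of $\Lambda(P_{S|v})$ and $\kappa(P_{S|v})$ under $P_V$.

\begin{theorem}\label{th:spectrum}\emph{(Explicit form of the largest advantage)}
For every $P$,
\[
\Gamma(P)\leq\Lambda(P)-\gamma+4\,\kappa(P)^{1/2}.
\]
There is a universal constant $C_0$ such that, if $V$ is constant or is a function of $S$, then also
\[
\Gamma(P)\geq\Lambda(P)-\gamma-C_0\,\kappa(P)^{1/4}.
\]
\end{theorem}

The lower bound rests on the following lemma, which allows arbitrary receiver side information. It is proved in the Appendix.

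\begin{lemma}\label{lem:lower}
Let $\Theta$ be a bounded positive random variable such that $\Theta-S-V$ is a Markov chain. Suppose that $\Theta$ has a density bounded by $\kappa_v$ given $V=v$, and that $\kappa=\sum_vP(v)\kappa_v\leq1$. Then, for a universal constant $C_0$,
\[
\Gamma(P)\geq h(\Theta|V)-\gamma-C_0\,\kappa^{1/4}-2\,\E\left[\Theta\,\one\{\Theta>J\}\right].
\]
\end{lemma}

\noindent\hspace{2em}{\it Proof of Theorem \ref{th:spectrum}:} [Achievability] Fix $Q$ and condition on $V=v$. Let $g,\Lambda,\kappa$ refer to $P_{S|v}$. By (\ref{eq:L}), the distance from $L$ to the interval $[0,J]$ satisfies
\[
\E\,\dist(L,[0,J])\leq\E(-L)^++\E(\ln\xi)^+\leq2.
\]
Write $g=\sum_ia_i\one_{(0,x_i]}$, where $a_i\geq0$, $\sum_ia_i=\kappa$ and $\sum_ia_ix_i=1$. Define
\[
\tilde g(x)=\sum_ia_i\exp\left(-\sqrt\kappa\,\dist(x,[0,x_i])\right),\qquad x\in\mathbb{R}.
\]
Then $\int\tilde g=1+2\sqrt\kappa$. Keeping only the terms with $x_i\geq J$ shows that $\tilde g(L)\geq g(J)\exp(-\sqrt\kappa\,\dist(L,[0,J]))$. Therefore
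\[
h(L)\leq\E[-\ln\tilde g(L)]+\ln(1+2\sqrt\kappa)\leq\Lambda+4\sqrt\kappa.
\]
Average over $v$ using concavity of the square root, and apply (\ref{eq:L}) and Theorem \ref{th:exact}.

[Converse] For each $v$, generate $\Theta$ from $S$ by the coupling that attains (\ref{eq:maxent}) for $P_{S|v}$. Since $V$ is a function of $S$, the chain $\Theta-S-V$ is Markov. We have $\Theta\leq J$ and $h(\Theta|V)=\Lambda(P)$, and Lemma \ref{lem:lower} applies with $\kappa=\kappa(P)$.\hfill\QED

\subsection{Example: Side Information About Defects}
Suppose that a memory cell is intact with probability $1-\epsilon$, and otherwise has one of $k$ equally likely defects. The writer knows the condition of the cell and the reader has no side information. Then $J$ takes the values $J_0=1-\ln(1-\epsilon)$ and $J_1=1+\ln(k/\epsilon)$. For fixed $\epsilon\in(0,1)$ and large $k$, both are vertices of $G$, and
\[
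\Lambda=h_2(\epsilon)+(1-\epsilon)\ln J_0+\epsilon\ln(J_1-J_0).
\]
By Theorem \ref{th:spectrum}, the largest advantage, over all ways in which the defects can act on the stored symbol, is
\[
\Gamma=\epsilon\ln\ln k+O(1).
\]
In comparison, (\ref{eq:jafar}) gives $\epsilon\ln k+O(1)$, and the entropy bound obtained from \cite{LE,Li} gives $\ln\ln k+O(1)$. Even the second of these is too large by the factor $1/\epsilon$.

\section{Extremal Side Information}
We can now settle the sharpness of Theorem \ref{th:log}. Part (c) below places no restriction on how the two side informations are correlated, other than $H(S|V)>0$.

\begin{theorem}\label{th:extremal}
\begin{enumerate}
\item[(a)] Let $\Gamma^*(H)=\sup\{\Gamma(P):H(S|V)\leq H\}$. Then $\Gamma^*(H)/H\to1$ as $H\to0$, and
\[
\Gamma^*(H)=\ln H+1-\gamma+o(1)\qquad\mbox{as }H\to\infty.
\]
\item[(b)] As $k\to\infty$,
\[
\sup\{\Gamma(P):|\cS|\leq k\}=\ln\ln k-\gamma+o(1).
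\]
Uniform $S$ with constant $V$ attains this expansion.
\item[(c)] Fix $P$ with $H(S|V)>0$, and let the side information in each channel use consist of $d$ independent copies of $(S,V)$. As $d\to\infty$,
\[
\Gamma(P^{\otimes d})=\ln\left(d\,H(S|V)\right)-\gamma+o(1).
\]
\end{enumerate}
\end{theorem}

\proof (a) The limit at zero follows from (\ref{eq:jafar}) and Theorem \ref{th:binary}. The upper bound at infinity is Theorem \ref{th:log}. For the lower bound, let $\mu=(H-2\ln H)/\ln2$. The geometric distribution on $\{1,2,\ldots\}$ with mean $\mu$ has entropy $\ln\mu+1-o(1)$. Let $B$ have this distribution conditioned on a sufficiently long finite initial segment, so that
\[
H(B)=\ln\mu+1+o(1),\qquad\E B\leq\mu,\qquad\max_b\Pr(B=b)\leq2/\mu.
\]
Let $S$ be a uniformly random binary string of length $B$, and let $V$ be constant. Then $H(S)=H(B)+(\ln2)\E B\leq H$ for large $H$. Given $S$, let $\Theta$ be uniform on $((B-1)\ln2,B\ln2]$. Then $\Theta\leq J$, the density of $\Theta$ is $O(1/H)$, and
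\[
h(\Theta)=H(B)+\ln\ln2=\ln H+1+o(1).
\]
Lemma \ref{lem:lower} gives the claim.

For the other two parts we use a simple estimate. If $a,\delta>0$ and $\E\,\dist(L,[0,a])\leq\delta$, then
\begin{equation}\label{eq:box}
h(L|V)\leq h(L)\leq\ln(a+2/\lambda)+\lambda\delta\leq\ln a+\sqrt{8\delta/a}.
\end{equation}
This is the cross entropy bound for the density proportional to $e^{-\lambda\,\dist(x,[0,a])}$, with $\lambda=\sqrt{2/(a\delta)}$.

(b) By (\ref{eq:L}), $\E e^L\leq\E[1/P(S|V)]\leq k$, so $\Pr(L>\ln k+x)\leq e^{-x}$. Thus (\ref{eq:box}) applies with $a=\ln k$ and $\delta=2$, and $\Gamma(P)\leq\ln\ln k-\gamma+4/\sqrt{\ln k}$. For uniform $S$ and constant $V$ we have $\Lambda=\ln(1+\ln k)$ and $\kappa=1/(1+\ln k)$, so Theorem \ref{th:spectrum} gives the matching lower bound.

(c) Let $a=d\,H(S|V)$. Under $P^{\otimes d}$, the variable $J-1$ is a sum of $d$ bounded i.i.d.\ terms and has mean $a$. By (\ref{eq:L}), we may use (\ref{eq:box}) with $\delta=2+\E|J-1-a|=O(\sqrt d)$, which proves the upper bound. For the lower bound, fix $\epsilon\in(0,1)$ and let $\Theta$ be uniform on $(0,(1-\epsilon)a]$, independent of the side information. By Hoeffding's inequality $\Pr(\Theta>J)$ decays exponentially in $d$. Lemma \ref{lem:lower} then gives $\Gamma(P^{\otimes d})\geq\ln((1-\epsilon)a)-\gamma-o(1)$. Let $\epsilon\to0$.\hfill\QED

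\section{Conclusion}
On a single user channel, the largest advantage of knowing future side information equals the largest excess in a functional representation, measured given the receiver side information. As a function of $H=H(S_T|S_R)$, it behaves like Jafar's bound $H$ near zero and like $\ln H+1-\gamma$ at infinity. For a particular distribution it can be much smaller than either. When the transmitter knows the receiver side information, it is determined within a universal constant by the conditional distributions of the self-information.

Two restrictions should be kept in mind. For general receiver side information, Theorem \ref{th:exact} is exact, but we have shown only that the explicit expression of Theorem \ref{th:spectrum} is an upper bound. Also, our channels approach $\Gamma$ as their input and output alphabets grow. We have not determined the largest advantage for channel alphabets of a prescribed size.

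\bigskip
\appendix
\noindent{\Large\bf Appendix}
\section{Proof of Lemma \ref{lem:lower}}
The examples in \cite{BG,LE,Li} obtain a logarithmic excess by spreading the information density over many scales, for sources chosen for that purpose. We use the same idea. To fit it to a given source, we assign a scale and a set of rewards to each symbol at random, and control all deterministic maps at once by a covering argument. All constants implied by $O(\cdot)$ in this appendix are universal.

\medskip
{\it Step 1: A sum and a maximum.} For every finite $\cU$ and every $r:\cS\times\cU\to(0,\infty)$,
\begin{equation}\label{eq:summax}
\Gamma(P)\geq\sum_sP(s)\ln\Big(\frac1{|\cU|}\sum_ur(s,u)\Big)-\sum_vP(v)\sup_\pi\sum_sP(s|v)\ln\max_u\pi_ur(s,u),
\end{equation}
where $\pi$ ranges over probability vectors on $\cU$. To see this, take $Q(u|s)$ proportional to $r(s,u)$ and $c=\ln r$. Theorem \ref{th:exact} and (\ref{eq:dual}) give $\Gamma(P)\geq\E\,c(S,U)-I(U;S|V)-\Phi(c)$. Now $I(U;S|V)\leq\ln|\cU|-H(U|S)$, and $\E\,c(S,U)+H(U|S)=\E\ln\sum_ur(S,u)$. This accounts for the first term. Next, if $\pi$ is the distribution of $f(S)$ given $V=v$, then
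\[
\E[c(S,f(S))|V=v]-H(f(S)|V=v)=\sum_sP(s|v)\ln\left(\pi_{f(s)}r(s,f(s))\right).
\]
So $\Phi(c)$ is at most the subtracted term in (\ref{eq:summax}).

\medskip
{\it Step 2: The random construction.} Let $t_0=\lceil20\kappa^{-1/3}\rceil$. Define a scale $K$ by
\[
K=t\ \mbox{ if }(t+3)^2\leq\Theta<(t+4)^2\mbox{ for an integer }t\geq t_0,\qquad K=*\ \mbox{ if }\Theta<(t_0+3)^2.
\]
Since $\Theta$ is bounded, finitely many integer scales occur. Below, $t$ ranges over these. Put
\[
N_t=\lceil e^{2(t+1)^2}\rceil,\qquad \mathcal{I}_t=[\,t^2+4\ln t,\ (t+1)^2-2\ln t\,],\qquad
\rho_t(z)=\left\{\begin{array}{ll}1/z&\mbox{if }-\ln z\in\mathcal{I}_t,\\ t^{-2}&\mbox{otherwise.}\end{array}\right.
\]
Thus $t^{-2}\leq\rho_t\leq t^{-2}e^{(t+1)^2}$. Let $\cU=\prod_t\{1,\ldots,N_t\}$, with elements $u=(u_t)$. For each $s$, draw a scale $K_s$ from $P_{K|S=s}$ and a sequence $Z_s=(Z_{s,1},Z_{s,2},\ldots)$ of exponential variables, all independently. Set
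\[
r(s,u)=\rho_t(Z_{s,u_t})\ \mbox{ if }K_s=t,\qquad r(s,u)=1\ \mbox{ if }K_s=*.
\]
We write $\EE$ for expectation over this construction, and $Z=(Z_j)$ for a generic copy of $Z_s$. Let $w_{t|v}=\Pr(K=t|V=v)$ and $w_{*|v}=\Pr(K=*|V=v)$. By the Markov property, $w_{t|v}=\sum_sP(s|v)P_{K|S}(t|s)$.

\medskip
{\it Step 3: The sum.} Since $e^{-z}/z\geq1/z-1$, the mean of $\rho_t(Z_1)$ is at least $|\mathcal{I}_t|-1=2t-6\ln t$. Its second moment is at most $t^{-2}e^{(t+1)^2}+t^{-4}\leq e^{(t+1)^2}$. By Chebyshev's inequality, the average of $N_t$ independent copies is at least $2t-1-6\ln t\geq t$, except with probability at most $e^{-(t+1)^2}$. The average is always at least $t^{-2}$. Its expected logarithm is therefore at least $\ln(2t+7)-O(t^{-1}\ln t)$, and
\begin{equation}\label{eq:sum}
\EE\sum_sP(s)\ln\Big(\frac1{|\cU|}\sum_ur(s,u)\Big)\geq\sum_vP(v)\sum_tw_{t|v}\ln(2t+7)-O\Big(\frac{\ln t_0}{t_0}\Big).
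\end{equation}

\medskip
{\it Step 4: The maximum for fixed weights.} For a nonnegative vector $\sigma$ of length $N_t$ with $\sum_j\sigma_j\leq1$, put
\[
\phi_t(\sigma,Z)=\ln\max\Big\{t^{-2},\ \max_j\sigma_j\rho_t(Z_j)\Big\}.
\]
Its values lie in a fixed interval of length $(t+1)^2$ that contains zero. Call $j$ {\it light} if $\sigma_j\leq e^{-(t+1)^2}$, {\it heavy} if $\sigma_j>e^{-t^2}$, and {\it matched} otherwise. Let $m=m_t(\sigma)$ be the total weight of the matched indices.

A light index has $\sigma_j\rho_t(Z_j)\leq t^{-2}$, so it never affects $\phi_t$. There are at most $e^{t^2}$ heavy indices, and each has $-\ln Z_j\in\mathcal{I}_t$ with probability at most $t^{-4}e^{-t^2}$. So the heavy indices affect $\phi_t$ with probability at most $t^{-4}$. For the matched indices, $\sigma_j\rho_t(Z_j)\leq\max\{t^{-2},\sigma_j/Z_j\}$, and the maximum of $\sigma_j/Z_j$ over them is distributed as $m/\xi$ with $\xi$ exponential. Using $\max\{t^{-2},m/\xi\}\leq(m+t^{-2}\xi)/\xi$ and Jensen's inequality, we obtain
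\begin{equation}\label{eq:fixed}
\EE\,\phi_t(\sigma,Z)\leq\ln\left(m_t(\sigma)+t^{-2}\right)+\gamma+(t+1)^2t^{-4}.
\end{equation}

\medskip
{\it Step 5: Uniformity in the weights.} Fix $t$ and $v$, and define
\[
\Delta_{t,v}=\sup_\sigma\sum_sP(s|v)\Big(\one\{K_s=t\}\,\phi_t(\sigma,Z_s)-P_{K|S}(t|s)\,\EE\,\phi_t(\sigma,Z)\Big).
\]
We claim that
\begin{equation}\label{eq:uniform}
\EE\,\Delta_{t,v}\leq O(t^{-2})+2\,\E\left[\Theta\,\one\{K=t,\ \Theta>J\}\,|\,V=v\right].
\end{equation}
Split the sum over $s$ into two parts, and bound the supremum of each.

First take the symbols with $P(s|v)>e^{-(t+2)^2}$. Since $|\phi_t|\leq(t+1)^2$, their contribution has expectation at most
\[
2(t+1)^2\Pr\left(K=t,\ P(S|v)>e^{-(t+2)^2}\,\Big|\,V=v\right).
\]
On this event $J<1+(t+2)^2\leq(t+3)^2\leq\Theta$. This gives the second term in (\ref{eq:uniform}).

The remaining symbols satisfy $\sum_sP(s|v)^2\leq e^{-(t+2)^2}$. Call two vectors $\sigma$ equivalent if they have the same set of non-light indices and the same values of $\lfloor-t^2\ln\sigma_j\rfloor$ on that set. For equivalent vectors, the values of $\phi_t$ differ by at most $t^{-2}$ for every $Z$. Restricting the supremum to one fixed representative of each class thus changes it by at most $2t^{-2}$. A vector has at most $e^{(t+1)^2}$ non-light indices, so the number $n_t$ of classes satisfies
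\[
\ln n_t\leq e^{(t+1)^2}\ln\left(1+N_t\,t^2(t+1)^2\right)=O\left(t^2e^{(t+1)^2}\right).
\]
For each representative, the summands are independent and centered, and lie in intervals of lengths $l_s=(t+1)^2P(s|v)$. By Hoeffding's lemma, the expected maximum of $n_t$ such sums is at most $(\frac12\ln n_t\sum_sl_s^2)^{1/2}$ \cite[Ch.~2]{BLM}. Since $(t+2)^2-(t+1)^2=2t+3$, this is $O(t^3e^{-t})$. The claim follows.

\medskip
{\it Step 6: The scales share one unit of weight.} Given a probability vector $\pi$ on $\cU$, let $\sigma^t_j=\max\{\pi_u:u_t=j\}$. For fixed $t$, these are entries of $\pi$ at distinct positions. Hence $\sum_j\sigma^t_j\leq1$, and
\[
m_t:=m_t(\sigma^t)\leq\sum_u\pi_u\one\left\{e^{-(t+1)^2}<\pi_u\leq e^{-t^2}\right\}.
\]
These ranges are disjoint for different $t$, so $\sum_tm_t\leq1$. From $\ln x\leq x-1$ we get
\begin{equation}\label{eq:share}
\sum_tw_{t|v}\ln\frac{m_t+t^{-2}}{w_{t|v}}\leq\sum_t\left(m_t+t^{-2}-w_{t|v}\right)\leq w_{*|v}+O(1/t_0).
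\end{equation}
The quantity $\ln\max_u\pi_ur(s,u)$ is at most $\phi_t(\sigma^t,Z_s)$ if $K_s=t$, and at most zero if $K_s=*$. By (\ref{eq:fixed}), (\ref{eq:share}) and the definition of $\Delta_{t,v}$,
\begin{equation}\label{eq:max}
\sup_\pi\sum_sP(s|v)\ln\max_u\pi_ur(s,u)\leq\sum_tw_{t|v}\ln w_{t|v}+\gamma+w_{*|v}+O(1/t_0)+\sum_t\Delta_{t,v}.
\end{equation}

\medskip
{\it Step 7: Collecting the terms.} Inequality (\ref{eq:summax}) holds for every outcome of the construction. Take its expectation and substitute (\ref{eq:sum}), (\ref{eq:max}) and (\ref{eq:uniform}). The result is
\begin{equation}\label{eq:collect}
\Gamma(P)\geq\sum_vP(v)\Big(\sum_tw_{t|v}\ln\frac{2t+7}{w_{t|v}}-w_{*|v}\Big)-\gamma-O\Big(\frac{\ln t_0}{t_0}\Big)-2\,\E[\Theta\,\one\{\Theta>J\}].
\end{equation}
The event $K=t$ confines $\Theta$ to an interval of length $2t+7$, and $K=*$ confines it to an interval of length $\ell=(t_0+3)^2$. Therefore
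\[
h(\Theta|V=v)\leq\sum_tw_{t|v}\ln\frac{2t+7}{w_{t|v}}+w_{*|v}\ln\frac{\ell}{w_{*|v}}.
\]
So the first term of (\ref{eq:collect}) is at least $h(\Theta|V)-\sum_vP(v)w_{*|v}\ln(e\ell/w_{*|v})$. The function $w\ln(e\ell/w)$ is concave and increasing on $[0,\ell]$, and the density assumption gives $\sum_vP(v)w_{*|v}\leq\kappa\ell\leq\ell$. The subtracted sum is thus at most $\kappa\ell\ln(e/\kappa)$. By the choice of $t_0$, both this quantity and $t_0^{-1}\ln t_0$ are $O(\kappa^{1/3}\ln(e/\kappa))$, which is $O(\kappa^{1/4})$ for $0<\kappa\leq1$. This proves the lemma.\hfill\QED

\end{document}
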